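# Existence and Hardness of Multi-Dimensional HITS beyond the Contractive Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-dimensional HITS ranks the nodes, layers and time stamps of a network by an eigenvector of a nonlinear map that depends on a vector $\alpha$ of exponents. If an associated matrix $M_\alpha$ has spectral radius below one, every nonempty network has an eigenvector that is positive on all active components. We determine all exponents with this property. For $\rho(M_\alpha)>1$, call a mode essential if deleting it brings the spectral radius below one. If the essential modes alone have spectral radius above one, such an eigenvector always exists. For fixed rational exponents and polynomially bounded weight ratios, its equations can then be solved to entrywise relative residual $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For every other $\alpha$ with $\rho(M_\alpha)>1$, existence is NP-hard to decide, even for unweighted networks and with a small constant tolerance. For unit exponents and at least three modes, it is complete for the existential theory of the reals.

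## 1 Introduction

A centrality measure should be defined on every network, and it should not give score zero to a component that takes part in some interaction. Eigenvector methods such as HITS [1] may fail these requirements on disconnected data. Arrigo and Tudisco [2] proposed a remedy for temporal multilayer networks, called MD-HITS. It raises the five mutually reinforcing relations among hubs, authorities, broadcasting layers, receiving layers and time stamps to powers $\alpha_1,\dots,\alpha_5$. They proved that if a $5\times5$ matrix $M_\alpha$ satisfies $\rho(M_\alpha)<1$, then every nonempty network has exactly one centrality that is positive on all active components, and that a power iteration computes it.

For equal exponents this condition reads $\alpha<1/4$, far from the value $\alpha=1$ of the unmodified model. In this paper we ask how far the guarantees of existence and computability can be extended. For tensors of any order we find the exact set of exponents for which a centrality always exists (Theorem 2.3). It reaches beyond $\rho(M_\alpha)=1$, and on the new part we give an approximation algorithm (Theorem 3.1). Our main result is a matching lower bound: for *every* remaining $\alpha$ with $\rho(M_\alpha)>1$, it is NP-hard to tell unweighted networks that have a centrality from those that do not even have an approximate one (Theorem 4.1).

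For five equal exponents the picture is as follows.

| Exponent | Exists on every network? | Unweighted networks |
|---|---|---|
| $\alpha<1/4$ | yes [2] | power iteration converges [2] |
| $\alpha=1/4$ | no | not studied here |
| $1/4<\alpha<1/3$ | yes | residual $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ for $n$ edges and rational $\alpha$ |
| $\alpha\ge1/3$ | no | existence is NP-hard |
| $\alpha=1$ | no | existence is $\exists\mathbb R$-complete |

For unequal exponents the difficulty is not monotone. Along the family $(t,t,t,\frac1{20},\frac1{20})$, existence is NP-hard to decide at $t=1/2$, guaranteed at $t=2/3$, and NP-hard again at $t=1$.

In §2 we recall the model and characterize existence. The algorithm is described in §3, and the lower bounds are proved in §4.

### 1.1 Related work

MD-HITS centralities are rescaled $\ell^{p_1,\dots,p_d}$ singular vectors in the sense of Lim [3], with $p_s=1+1/\alpha_s$. Their Perron–Frobenius theory was developed by Friedland, Gaubert and Han [4], and extended to the range $\rho(M_\alpha)\le1$ by Gautier, Tudisco and Hein [5]. Outside this range uniqueness can fail even for positive tensors [4], although it survives when the Birkhoff contraction ratios are small enough [6]. Criteria for the existence of a positive eigenvector are known for maps that are homogeneous of degree one [7, 8].

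The closest earlier result is due to Nikiforov [9], [10, Thm. 10]. For a weakly irreducible symmetric nonnegative tensor of order $d$ and $p>d-1$, every nonnegative maximizer of the associated form on the $\ell^p$ sphere is positive. This essentially gives the existence half of Theorem 2.3 for equal exponents. We borrow his perturbation argument and apply it to a different functional, which is needed when some modes are not essential. Our reformulation in terms of masses is a multipartite version of the labellings of Liu and Lu [11].

Friedland and Gaubert [12] use geometric programming to approximate spectral radii of nonnegative tensors in polynomial time, for problems that are convex in logarithmic variables. The second phase of our algorithm uses the same tool, although our problem is not convex. Known lower bounds concern tensors with entries of both signs, a prescribed eigenvalue, or an extremal value [12, 13, 14, 15]. In ours the entries are $0$ and $1$, and any eigenvalue is accepted. We know of no earlier hardness result for this problem.

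## 2 The model

### 2.1 Multi-dimensional HITS

Let $\mathcal A$ be a nonzero nonnegative tensor of order $d\ge2$. Its index positions $s=1,\dots,d$ are its *modes*, and it is *unweighted* if its entries are $0$ or $1$. A temporal multilayer network is the case $d=5$, with equal dimensions in modes 1, 2 and in modes 3, 4. Any tensor of order five takes this form after padding with zero slices, which affects nothing below.

A component $(s,i)$ is *active* if some nonzero entry has index $i$ in mode $s$. Let $\mathcal C_{\mathcal A}$ be the set of tuples $x=(x_1,\dots,x_d)$ that are positive on active components, vanish elsewhere, and satisfy $\|x_s\|_\infty=1$ for all $s$. Let $f_s(x)$ be the contraction of $\mathcal A$ with all the $x_t$, $t\ne s$. Throughout, $\alpha\in(0,\infty)^d$ is fixed, and implied constants depend only on $\alpha$.

**Definition 2.1.** For $\varepsilon\ge0$, a tuple $x\in\mathcal C_{\mathcal A}$ is an *$\varepsilon$-centrality* if there are $\lambda_1,\dots,\lambda_d>0$ such that
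$$\left|\log\frac{f_s(x)_i^{\alpha_s}}{\lambda_s(x_s)_i}\right|\le\alpha_s\varepsilon$$
for every active $(s,i)$. A *centrality* is a $0$-centrality.

Membership in $\mathcal C_{\mathcal A}$ is the requirement made in the existence theorem of [2]. It excludes eigenvectors that vanish on an active component.

The matrix $M_\alpha$ has zero diagonal and entries $(M_\alpha)_{st}=\alpha_t$ for $s\ne t$. Put
$$\theta_s=\frac{\alpha_s}{1+\alpha_s},\qquad\theta(J)=\sum_{s\in J}\theta_s,\qquad\Theta=\theta(\{1,\dots,d\}).$$
The positive vector $u=(1-\theta_s)_s$ satisfies $M_\alpha u=u+(\Theta-1)\mathbf 1$. Hence $\rho(M_\alpha)-1$ and $\Theta-1$ have the same sign.

### 2.2 Balanced masses

We view $\mathcal A$ as a $d$-partite hypergraph. Its vertices are the active components, and its $n$ edges are the nonzero entries, with weights $w_e$. A vertex $v$ of mode $s$ has exponent $\theta_v=\theta_s$, and $\theta(\cdot)$ also denotes sums over vertices. For nonnegative *masses* $m=(m_v)$ define
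$$\mu_e(m)=w_e\prod_{v\in e}m_v^{\theta_v},\qquad S_v(m)=\sum_{e\ni v}\mu_e(m).$$
We call $\mu_e$ the *value* of $e$. A positive vector $m$ is *$\varepsilon$-balanced* if $|\log(S_v/m_v)|\le\varepsilon$ for all $v$, and *balanced* if $S_v=m_v$ for all $v$.

**Lemma 2.2.** *Let $m>0$, and obtain $x$ by normalizing the scores $m_v^{\theta_v}$ in each mode. Then $x$ is an $\varepsilon$-centrality if and only if there are $\sigma_1,\dots,\sigma_d>0$ with*
$$|\log(S_v/\sigma_sm_v)|\le\varepsilon\quad\text{for all }s\text{ and all }v\text{ of mode }s.\tag{2.1}$$
*If $\Theta\ne1$, an $\varepsilon$-centrality exists if and only if an $\varepsilon$-balanced vector exists.*

*Proof.* For the scores $x_v=m_v^{\theta_v}$ we have $f_s(x)_v=S_v/x_v$, so $f_s(x)_v^{\alpha_s}/x_v=(S_v/m_v)^{\alpha_s}$. Normalization only changes the $\lambda_s$, which gives the first claim. Multiplying the masses of each mode $s$ by $t_s$ replaces $\sigma_s$ by $\sigma_st_s^{-1}\prod_rt_r^{\theta_r}$. All these numbers become $1$ if $t_s=t\sigma_s$ and $t^{1-\Theta}=\prod_r\sigma_r^{\theta_r}$. ∎

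Multiplying all masses by $t$ multiplies every ratio $S_v/m_v$ by $t^{\Theta-1}$. Thus a common factor in the weights is irrelevant when $\Theta\ne1$.

### 2.3 Existence of MD-HITS

Call a mode $s$ *essential* if $\Theta-\theta_s<1$. Let $\beta$ be the sum of $\theta_s$ over the essential modes.

**Theorem 2.3.** *Every nonzero nonnegative tensor of order $d$ has a centrality if and only if $\Theta<1$ or $\beta>1$. In all other cases some unweighted tensor has none.*

*Proof.* The case $\Theta<1$ is proved in [2, 5].

Suppose $\beta>1$. Call a vertex essential if its mode is, and let $U$ be the set of the other vertices. Let $q<1$ be the largest value of $\Theta-\theta_s$ over essential modes. Divide the edges into *blocks*, the classes of the equivalence relation generated by sharing an essential vertex. For a block $K$ with set of essential vertices $V_K$, put
$$P_K=\sum_{e\in K}\mu_e,\qquad Q_K=\frac1\beta\sum_{v\in V_K}\theta_vm_v,\qquad R_K=\Big(\frac{Q_K^\beta}{P_K}\Big)^{1/(\beta-1)},$$
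and define
$$\Psi(m)=\sum_{v\in U}\theta_vm_v+(\beta-1)\sum_KR_K.$$

Multiplying the masses in $V_K$ by $t$ multiplies $P_K$ by $t^\beta$ and $Q_K$ by $t$, and leaves $\Psi$ unchanged. We may therefore *calibrate* any positive $m$ so that $P_K=Q_K=R_K$ for all $K$. At a calibrated point, differentiation gives
$$\frac{\partial\Psi}{\partial\log m_v}=\theta_v(m_v-S_v)\quad\text{for every }v.\tag{2.2}$$
So it suffices to find a positive minimizer of $\Psi$.

Consider $\Psi$ on $\{m\ge0:Q_K=1\text{ for all }K\}$, with value $+\infty$ where some $P_K$ vanishes. Its sublevel sets are compact, so it has a minimizer $m$. Every block contains an edge of positive value at $m$.

If some mass vanishes, then some edge $e$ of value zero shares an essential vertex with an edge of positive value. The set $Z$ of vertices of $e$ with mass zero thus has $\theta(Z)\le q$. Give these vertices a small mass $t$. The sum over $U$ and the $Q_K$ change by $O(t)$. No $P_K$ decreases, and that of the block of $e$ increases by at least a positive multiple of $t^q$. Since $q<1$, $\Psi$ decreases for small $t$. Rescaling to restore $Q_K=1$ contradicts minimality. Hence $m>0$.

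Next let $\Theta=1$. Take an isolated edge together with two edges that share exactly one vertex, all of weight $1$. If (2.1) held with $\varepsilon=0$, then
$$\prod_{v\in e}(S_v/\mu_e)^{\theta_v}=\prod_s\sigma_s^{\theta_s}$$
for each edge $e$. The left side equals $1$ for the isolated edge and exceeds $1$ for the other two, a contradiction.

Finally, if $\Theta>1\ge\beta$, apply the reduction of Theorem 4.1 to an unsatisfiable formula. ∎

When no mode is essential, there is a connected counterexample with $d+1$ edges. Take an edge $e_0$ and, through each $v\in e_0$, one more edge $e_v$ whose other vertices are new. With unit weights, balance gives
$$1=m_v^{\theta_v}\mu_{e_v}^{\Theta-\theta_v-1}\le m_v^{\Theta-1},$$
so $m_v\ge1$ for all $v\in e_0$. Then $\mu_{e_0}\ge\min_{v\in e_0}m_v$, whereas balance requires $\mu_{e_0}<m_v$ for all $v\in e_0$.

## 3 The algorithm

Let $\beta>1$. Descent on $\Psi$ makes the differences $m_v-S_v$ small, but this says little about vertices of tiny mass. We therefore use descent only to fix the heavy essential vertices, and find the other masses by convex programming. For $0<\tau\le1$ set
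$$\Psi_\tau=\Psi-\tau\sum_{v\in U}\theta_v\log m_v-\tau\sum_K\sum_{v\in V_K}\theta_v\log\frac{m_v}{Q_K}.$$
This function is also unchanged by calibration. The parameters $\tau$ and $\zeta$ below are chosen in the proof.

> **Algorithm 1.**
> 1. Starting from $m=\mathbf 1$, run gradient descent on $\Psi_\tau$ in the variables $\log m_v$, until $|\partial\Psi_\tau/\partial\log m_v|\le\theta_v\tau/8$ for all $v$.
> 2. Calibrate, and call the result $m^0$. Let $H$ be the set of essential vertices with $m_v^0\ge\zeta$.
> 3. Minimize $\sum_{v\notin H}\log m_v$, to additive error $\varepsilon$, over
> $$\mathcal F=\{0<m\le m^0:\ m_v=m_v^0\text{ for }v\in H,\ \ S_v(m)\le m_v\text{ for }v\notin H\}.$$
> 4. Output the numbers $\theta_v\log m_v$, shifted to have maximum $0$ in each mode.

**Theorem 3.1.** *Let $\alpha$ be rational with $\beta>1$. Given $\varepsilon\in(0,1)$ and a tensor whose nonzero entries are rationals in $[1,W]$, Algorithm 1 computes the logarithms of the nonzero scores of an $\varepsilon$-centrality in time polynomial in the input length, $W$ and $1/\varepsilon$.*

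*Proof.* Put $N=2n\lceil W\rceil$. All bounds of the form $N^{O(1)}$ below are uniform in $\tau$.

*The descent.* We have $\Psi_\tau(\mathbf 1)\le N^{O(1)}$. Also $\Psi_\tau\ge\Psi/2-O(n)$, because $\tau\log m_v\le m_v/2$ and $m_v/Q_K=O(1)$ on $V_K$. Hence $\Psi\le N^{O(1)}$ on the sublevel set of the starting point.

In logarithmic variables, $\log P_K$ and $\log Q_K$ are log-sum-exp functions whose gradients and Hessians have norm $O(1)$. So the gradient and Hessian of $\Psi$ have norm $O(\Psi)$, and those of $\Psi_\tau-\Psi$ have norm $O(n)$. Both are at most $N^{O(1)}$ within distance $1$ of the sublevel set. With a step size $N^{-O(1)}$, every step therefore decreases $\Psi_\tau$ by at least $\tau^2N^{-O(1)}$, and Step 1 stops after $N^{O(1)}\tau^{-2}$ iterations.

By (2.2), and leaving room for rounding errors,
$$|m_v^0-S_v(m^0)-\tau+\tau h_v|\le\tau/4,\tag{3.1}$$
where $h_v=0$ on $U$ and $h_v=\theta(V_K)m_v^0/(\beta Q_K)$ on $V_K$.

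Since $Q_K=R_K$ and $\Psi\le N^{O(1)}$, all masses in $m^0$ are at most $N^{O(1)}$. Moreover $Q_K=P_K\le N^{O(1)}Q_K^\beta$, so $Q_K\ge N^{-O(1)}$. Thus there is $D=N^{O(1)}$, independent of $\tau$, such that:

- (a) the number of vertices and all $m_v^0$ and $h_v$ are at most $D$, and $h_v\le Dm_v^0$;
- (b) every block has an essential vertex with $m_v^0\ge1/D$;
- (c) for every $\zeta>0$, the edges that miss $H$ have total value at most $D\zeta^\beta$ at $m^0$.

Choose $\zeta=(\varepsilon/4D)^k$, with $k$ a large constant, and $\tau=\zeta^d\le\zeta^\beta$. Every block then meets $H$, and $h_v\le1/4$ outside $H$. From (3.1),
$$\tfrac\tau2\le m_v^0-S_v(m^0)\le2\tau\quad(v\notin H),\qquad|m_v^0-S_v(m^0)|\le3D\tau\quad(v\in H).\tag{3.2}$$

*The vertices in $H$.* Let $m\in\mathcal F$. Put $z_v=m_v^0-m_v\ge0$ and $\Delta_e=\mu_e(m^0)-\mu_e(m)\ge0$. Let $\Delta_1$ and $\Delta_0$ be the sums of $\Delta_e$ over the edges that meet and miss $H$, respectively. By (c), $\Delta_0\le D\zeta^\beta$. By (3.2) and feasibility,
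$$z_v\le2\tau+\sum_{e\ni v}\Delta_e\qquad(v\notin H).$$
If $e$ meets $H$, then $\theta(e\setminus H)\le q<1$, and the weighted AM–GM inequality gives
$$\Delta_e=\mu_e(m)\Big(\prod_{v\in e\setminus H}\big(1+\tfrac{z_v}{m_v}\big)^{\theta_v}-1\Big)\le\mu_e(m)\sum_{v\in e\setminus H}\theta_v\frac{z_v}{m_v}.$$
Summing over these edges and using $S_v(m)\le m_v$ outside $H$, we get
$$\Delta_1\le\sum_{v\notin H}\theta_vz_v\le2D\tau+q\Delta_1+\Theta\Delta_0.$$
Hence $\Delta_0+\Delta_1=O(D\zeta^\beta)$. Since $\beta>1$, for large $k$ and all $v\in H$,
$$|S_v(m)-m_v|=O(D\zeta^\beta)\le\varepsilon\zeta/2\le\varepsilon m_v/2.$$
So every $m\in\mathcal F$ satisfies $|\log(S_v/m_v)|\le\varepsilon$ on $H$.

*The other vertices.* Let $m$ be the result of Step 3. Replacing $m_v$ by $S_v(m)$ for all $v\notin H$ gives another point of $\mathcal F$, because $S$ is monotone. Near-optimality gives $\sum_{v\notin H}\log(m_v/S_v(m))\le\varepsilon$, and every term is nonnegative. Thus $m$ is $\varepsilon$-balanced, and Lemma 2.2 applies.

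*The cost of Step 3.* In the variables $(\log m_v)_{v\notin H}$ the set $\mathcal F$ is convex. By (3.2) it contains the cube obtained by lowering each $\log m_v^0$ by at most $\tau/(2D)$.

To bound $\mathcal F$, note that $\mu_e\le2m_u$ for all $m\in\mathcal F$ and $u\in e$. For an essential $v\in e$ this gives
$$\mu_e\ge m_v^{\theta_v}(\mu_e/2)^{\Theta-\theta_v}.$$
As $\Theta-\theta_v\le q<1$, a bound $m_v\ge t$ with $t\le1/2$ implies $m_u\ge t^{O(1)}$ for all $u\in e$. Propagating through each block from a vertex of $H$, we get $\log m_u\ge-2^{O(n)}\log(1/\zeta)$ for every $u$.

So $\mathcal F$ lies between two known balls whose radii have logarithms of polynomial size. Its constraints are log-sum-exp functions, which can be evaluated, with their gradients, to polynomially many bits in polynomial time. The ellipsoid method [16] therefore performs Step 3 in polynomial time. ∎

## 4 Lower bounds

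We now treat all remaining exponents with $\rho(M_\alpha)>1$. Call $\alpha$ *resonant* if $\theta(J)=1$ for some set $J$ of modes.

**Theorem 4.1.** *Fix any real $\alpha>0$ with $\Theta>1\ge\beta$. There is $\varepsilon>0$ such that it is NP-hard to distinguish unweighted tensors of order $d$ that have a centrality from those that have no $\varepsilon$-centrality. If $\alpha$ is not resonant, this holds for every constant $\varepsilon>0$.*

For example, let all five exponents equal $2/5$. Unless P = NP, no polynomial-time algorithm can satisfy the MD-HITS equations within any fixed factor, even on unweighted networks known to have an exact centrality.

The proof occupies §§4.1–4.3. We reduce from satisfiability with two or three literals per clause and at most three occurrences per variable, which is NP-complete [17]. For each variable $X$, replace $\neg X$ by a new variable $X'$ and add the clause $\neg X\vee\neg X'$. This preserves satisfiability, and every clause is now entirely positive or entirely negative.

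Two occurrences *conflict* if they are of opposite literals. Each occurrence has at most three conflicts. As in the usual reduction to independent set, the formula is satisfiable exactly when one can *select* one occurrence in each clause so that no two selected occurrences conflict.

### 4.1 Three modes suffice

Balanced vectors are defined for any positive exponents $\theta_v$. We work with tripartite hypergraphs whose parts have exponents
$$a=\theta(J_1),\qquad b=\theta(J_2),\qquad c=\theta(J_3),$$
where $J_1,J_2,J_3$ are disjoint nonempty sets of modes.

**Lemma 4.2.** *Let $a+b+c>1$ and let $\mathcal H$ be such a hypergraph. Suppose either that $\mathcal H$ is unweighted, or that $a,b,c<1$ and $w_e=\prod_{v\in e}r_v^{1-\theta_v}$, with the $r_v$ in a fixed finite set of positive rationals. Then one can construct in polynomial time an unweighted tensor $\mathcal A$ of order $d$ such that:*

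1. *if $\mathcal H$ has a balanced vector, then $\mathcal A$ has a centrality;*
2. *for all $\varepsilon\ge0$, if $\mathcal A$ has an $\varepsilon$-centrality, then $\mathcal H$ has an $O(\varepsilon)$-balanced vector.*

*Proof.* We use three operations. Note that changing each $\log m_v$ by $O(\varepsilon)$ changes each $\log S_v$ by $O(\varepsilon)$.

First we remove the weights, if there are any. Clearing the denominators of the $r_v$ multiplies all weights by one constant, so assume the $r_v$ are integers. Replace $v$ by $r_v$ twins, and each edge by all its $\prod_{v\in e}r_v$ copies, of weight $1$. If every twin of $v$ has mass $m_v/r_v$, then the edges through it have total value $S_v/r_v$, so the ratios $S_v/m_v$ are preserved. Conversely, $S_u/m_u^{\theta_u}$ is the same for all twins $u$ of $v$. In an $\varepsilon$-balanced vector their log-masses thus differ by at most $2\varepsilon/(1-\theta_v)$, and we may make them equal.

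Second, replace each vertex of part $i$ by one copy in each mode of $J_i$, all lying in the same edges. When the copies have equal masses, the equations are unchanged. The copies always have the same $S_v$, so in an $\varepsilon$-balanced vector their log-masses differ by at most $2\varepsilon$, and again we may make them equal.

Third, give each unused mode a single vertex that lies in all edges. For the old vertices this only multiplies all weights by a constant, which is irrelevant because $a+b+c\ne1$. For a new vertex, (2.1) holds with $\varepsilon=0$ by the choice of $\sigma_s$. Lemma 2.2 completes the proof. ∎

Under the hypothesis of Theorem 4.1 we choose the $J_i$ as follows.

If $\theta(J)=1$, then $J$ has at least two modes and omits at least one. Split $J$ into $J_1$ and $J_2$, and let $J_3$ be one omitted mode. Then
$$a+b=1,\qquad 0<a,b,c<1.\tag{R}$$

If $\alpha$ is not resonant, order the modes so that $\theta_1\ge\dots\ge\theta_d$, and let $k$ be least with $\theta_1+\dots+\theta_k>1$. If mode $k$ were essential, so would be modes $1,\dots,k$, giving $\beta>1$. Hence $\Theta-\theta_k\ge1$, and equality is excluded. With $J_1=\{1,\dots,k-1\}$, $J_2=\{k\}$ and $J_3=\{k+1,\dots,d\}$ we obtain
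$$0<a<1,\qquad a+b>1,\qquad a+c>1.\tag{N}$$

### 4.2 The nonresonant case

Assume (N) and fix any $\varepsilon>0$. We build a bipartite multigraph on parts 2 and 3, using integers $L$ and $L'$ that depend only on $\alpha$ and $\varepsilon$.

- Positive occurrences are vertices of part 2, and negative occurrences are vertices of part 3.
- Each clause has a vertex $z$, joined to each of its occurrences by one edge.
- Conflicting occurrences are joined by $L$ parallel edges.
- Each occurrence $o$ is joined to its own leaf $\bar o$ by $L'$ parallel edges.

Clause vertices and leaves lie in the part opposite to their neighbours. Adding a new vertex of part 1 to every edge gives an unweighted hypergraph $\mathcal H$.

Let $A_{uv}$ be the edge multiplicities. Put $\kappa_v=b/(1-a)$ on part 2 and $\kappa_v=c/(1-a)$ on part 3. Both numbers exceed $1$, and we write $\omega$ for their sum minus $1$. Eliminating the vertices of part 1 shows that an $\varepsilon$-balanced vector satisfies
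$$\Lambda^{-1}\le m_v^{\kappa_v-1}\sum_uA_{uv}m_u^{\kappa_u}\le\Lambda,\qquad\Lambda=\exp\frac{\varepsilon}{1-a},\tag{4.1}$$
for all $v$ in parts 2 and 3. Conversely, a positive solution of (4.1) with $\Lambda=1$ extends to a balanced vector: give the extra vertex of an edge $uv$ the mass $m_u^{\kappa_u}m_v^{\kappa_v}$.

When discussing an occurrence $o$, we write $\kappa$ for $\kappa_o$ and $\kappa'$ for the other exponent.

*An $\varepsilon$-balanced vector gives a selection.* Let $o$ be an occurrence of largest mass in the clause with vertex $z$. By (4.1) at $z$ and at $o$,
$$3m_z^{\kappa'-1}m_o^\kappa\ge\Lambda^{-1},\qquad m_o^{\kappa-1}m_z^{\kappa'}\le\Lambda.$$
Dividing gives $m_z\le3\Lambda^2m_o$. Substituting this in the first inequality gives
$$m_o^\omega\ge(3\Lambda^2)^{-\kappa'}\ge(3\Lambda^2)^{-\omega}.$$
On the other hand, if $o$ and $o'$ conflict, then (4.1) gives $L\min(m_o,m_{o'})^\omega\le\Lambda$. Choose $L>\Lambda(3\Lambda^2)^\omega$. Then selecting an occurrence of largest mass in each clause creates no conflict.

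*A selection gives a balanced vector.* Put $\eta=(L')^{-1/\omega}$. We seek masses $m_v=t_v$ for clause vertices and selected occurrences, and $m_o=\eta t_o$ for unselected occurrences, with all $|\log t_v|\le1$.

Set $m_{\bar o}=(L'm_o^\kappa)^{-1/(\kappa'-1)}$, which solves the equation at the leaf. The leaf then contributes $(L'm_o^\omega)^{-1/(\kappa'-1)}$ to the middle expression of (4.1) at $o$. The remaining equations are
$$t_z^{\kappa'-1}t_o^\kappa=1-\delta_z,\qquad t_z^{\kappa'}t_o^{\kappa-1}=1-\delta_o$$
for each clause vertex $z$ and its selected occurrence $o$, and
$$t_o^{-\omega/(\kappa'-1)}=1-\delta_o$$
for each unselected $o$.

Each $\delta_v$ is a sum of at most four continuous terms, and each term is $O(L)$ times a positive power of $\eta$. Indeed:

- at a clause vertex, the terms come from unselected occurrences;
- at a selected occurrence, they come from the leaf and from conflicting occurrences, which are unselected;
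- at an unselected occurrence, they contain the factor $\eta^{\kappa-1}$.

So the $\delta_v$ tend to $0$ as $L'\to\infty$, uniformly in $t$ and in the formula.

After taking logarithms the system reads $T\log t=\log(\mathbf 1-\delta(t))$. The matrix $T$ is block diagonal, and its blocks come from a fixed finite list: $2\times2$ blocks of determinant $-\omega$, and nonzero scalars. For a sufficiently large constant $L'$, the map $\log t\mapsto T^{-1}\log(\mathbf 1-\delta(t))$ therefore sends the cube $\|\log t\|_\infty\le1$ into itself. Brouwer's theorem gives a solution.

Since $\varepsilon$ was arbitrary, Lemma 4.2 proves Theorem 4.1 for nonresonant $\alpha$.

### 4.3 The resonant case

Assume (R). Put $p=1/c>1$, and write $x_v=m_v^c$ on part 3. Every occurrence is a vertex of part 3. We add three kinds of gadgets. In each of them all vertices other than occurrences are new, and edges are listed in the order of the parts.

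- For each occurrence $o$: edges $(i,j,o)$ and $(i,j,y)$, of weight $1/\gamma$.
- For each conflict $o,o'$: edges $(i,j,o)$ and $(i,j,o')$ of weight $1/\gamma'$, and $(i,j,y)$ of weight $L/\gamma'$.
- For each clause $C$: a vertex $h$ and, for each $o\in C$, edges $(i_o,j_o,o)$ of weight $1$ and $(h,j_o,o)$ of weight $\eta$.

Fix $\gamma\in(1.1,1.2)$ and $\gamma'\in(1.7,1.8)$. Below we take $L$ large and then $\eta\le0.01$ small, depending only on $\alpha$. We can make these choices so that $\gamma^{-1/b}$, $(\gamma')^{-1/b}$, $L^{1/(1-c)}$ and $\eta^{1/b}$ are rational. Using these numbers as $r_v$ for the corresponding vertices $i$, $y$ and $h$, and $r_v=1$ elsewhere, puts the weights in the form required by Lemma 4.2.

*An $\varepsilon$-balanced vector with $\varepsilon=0.01$ gives a selection.* Let $T$ be the total value of a conflict gadget. Then $m_i,m_j\ge\exp(-\varepsilon)T$ and
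$$T\ge m_i^am_j^b(x_o+x_{o'})/\gamma'.$$
Hence $x_o+x_{o'}\le\gamma'\exp(\varepsilon)<1.9$.

Now let $T$ be the total value of a clause gadget. Its masses in part 1 sum to at most $\exp(\varepsilon)T$, and so do those in part 2. By Hölder's inequality,
$$T=\sum_{o\in C}x_o(m_{i_o}^a+\eta m_h^a)m_{j_o}^b\le(1+3\eta)\exp(\varepsilon)\,T\max_{o\in C}x_o.$$
So each clause has an occurrence with $x_o>0.95$, and no two such occurrences conflict.

*A selection gives a balanced vector.* Suppose we are given $x_o\in(0,1)$ with $x_o+x_{o'}<\gamma'$ for all conflicts. We first balance the new vertices of each gadget.

In an occurrence gadget take $x_y=\gamma-x_o$ and $m_i=m_j=\gamma x_y^{p-1}$. This balances $i,j,y$, and contributes $x_o(\gamma-x_o)^{p-1}$ to $S_o$.

In a conflict gadget take $x_y=(\gamma'-x_o-x_{o'})/L$ and $m_i=m_j=\gamma'x_y^{p-1}/L$. This balances $i,j,y$, and contributes $x_oL^{-p}(\gamma'-x_o-x_{o'})^{p-1}$ to $S_o$.

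For the clause gadgets define
$$g(x)=\Big(\frac{x}{1-x^{1/b}}\Big)^{1/a},\qquad\phi(x)=(1-x^{1/b})\,g(x).$$
Both are increasing bijections from $(0,1)$ to $(0,\infty)$. For $t_C>0$ take
$$m_h=t_C\eta^{-1/a},\qquad m_{j_o}=t_Cg(x_o),\qquad m_{i_o}=x_o^{1/b}m_{j_o}.$$
The two edges through $j_o$ have values $x_o^{1/b}m_{j_o}$ and $(1-x_o^{1/b})m_{j_o}$. So $i_o$ and $j_o$ are balanced, and the contribution to $S_o$ is $t_Cg(x_o)$. The vertex $h$ is balanced when
$$\sum_{o\in C}\phi(x_o)=\eta^{-1/a}.\tag{4.2}$$

Dividing the equation $x_o^p=S_o$ by $x_o$, we see that an occurrence $o\in C$ is balanced when
$$\psi(x_o)=t_C\,g(x_o)/x_o+\delta_o,\qquad\psi(x)=x^{p-1}-(\gamma-x)^{p-1}.\tag{4.3}$$
Here $\delta_o$ collects the conflict terms, so $0\le\delta_o\le3\cdot2^{p-1}L^{-p}$. The function $\psi$ is strictly increasing and $\psi(\gamma/2)=0$. Choose $L$ so that $\delta_o\le\psi(0.7)/2$.

Let the unselected $x_o$ range over $I=[\gamma/2,0.7]$. For small $\eta$, equation (4.2) determines the selected $x_o$ of each clause continuously. This value lies in $(0.7,1)$ and tends to $1$ as $\eta\to0$. Every conflict involves an unselected occurrence, so $x_o+x_{o'}<1.7<\gamma'$ holds.

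Equation (4.3) at the selected occurrence now determines $t_C$. It is positive, and it tends to $0$ with $\eta$, because $g(x)\to\infty$ as $x\to1$. These limits are uniform in the unselected values and in the formula.

For a sufficiently small constant $\eta$, the right side of (4.3) at every unselected occurrence therefore lies in $[0,\psi(0.7)]=\psi(I)$. Applying $\psi^{-1}$ to these right sides defines a continuous self-map of a product of copies of $I$. A fixed point, which exists by Brouwer's theorem, solves (4.2) and (4.3).

Together with Lemma 4.2, this completes the proof of Theorem 4.1. ∎

### 4.4 Relation with tensor singular vectors

Let $\alpha=\mathbf 1$. For a tensor without zero slices, the centralities are then, up to scaling, its entrywise positive Euclidean singular vectors. Here the exact problem is complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the real solvability of polynomial systems.

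**Theorem 4.3.** *Let $d\ge3$ and $\alpha=\mathbf 1$. Deciding whether an unweighted tensor of order $d$ has a centrality is $\exists\mathbb R$-complete.*

*Proof.* Membership is clear, since a centrality is defined by polynomial equations and inequalities.

It is $\exists\mathbb R$-hard to decide whether homogeneous quadratic polynomials with integer coefficients have a common nonzero real zero [14, Cor. 3.10]. Add the equation $\sum_iX_i^2=4^{-k}$. Introduce variables for the intermediate results of evaluating all the equations, forming integer multiples by doubling and adding. For a suitable $k$ of polynomial size, all these values have modulus at most $1/4$. We obtain a system of equations of the forms
$$X=\tfrac14,\qquad X+Y=Z,\qquad XY=Z,$$
which either has no real solution or has one with all variables in $(-1,1)$.

For each equation $XY=Z$ and each sign $\sigma=\pm1$, add a variable $\Omega_\sigma$ and the linear equation
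$$2\Omega_\sigma=-1+X+\sigma Y+\sigma Z.\tag{4.4}$$
At a solution, $(1+\Omega_\sigma)/2=(1+X)(1+\sigma Y)/4$, so the new variables also lie in $(-1,1)$.

*Two gadgets.* Take $a=b=c=1/2$. A gadget has its own vertices in parts 1 and 2, and an associated polynomial $G$ in the masses of part 3. Its vertices $v_l$ in part 3 need not be distinct.

A *star* has edges $(i,j_l,v_l)$ of weights $\sqrt{r_l}$, and
$$G=\sum_lr_lm_{v_l}-1.$$
Balance at $j_l$ says that the $l$th edge has value $r_lm_im_{v_l}$. Balance at $i$ then says $G=0$, and $t=m_i>0$ is free.

A *path* has edges $(i_1,j_1,v_1)$, $(i_2,j_1,v_2)$, $(i_2,j_2,v_3)$ of weight $1$, with values $\mu_1,\mu_2,\mu_3$, and
$$G=m_{v_2}-(1-m_{v_1})(1-m_{v_3}).$$
Balance at $i_1$ and $j_2$ gives $\mu_1=m_{j_1}m_{v_1}$ and $\mu_3=m_{i_2}m_{v_3}$. Balance at $j_1$ and $i_2$ then gives
$$\mu_2=m_{j_1}(1-m_{v_1})=m_{i_2}(1-m_{v_3}).$$
Since $\mu_2^2=m_{i_2}m_{j_1}m_{v_2}$, this forces $G=0$. Conversely, if $G=0$ and the $m_{v_l}$ lie in $(0,1)$, we may take $m_{j_1}=t(1-m_{v_3})$ and $m_{i_2}=t(1-m_{v_1})$ for any $t>0$.

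For both gadgets, the contribution to $S_v$ at a vertex $v$ of part 3 is
$$t\,m_v\,\partial G/\partial m_v.\tag{4.5}$$

*The construction.* For each variable $X$ take two vertices of part 3, with masses denoted $[X]$ and $[-X]$. Join them by a *pair star* with $G=[X]+[-X]-1$. On the affine space $\mathcal E$ where these polynomials vanish, we use coordinates $X$ defined by $[\pm X]=(1\pm X)/2$.

Each linear equation, including (4.4), has the form $\ell=\sum_lc_lX_l-c_0=0$ with $|c_0|<\sum_l|c_l|$. For $\sigma=\pm1$ we have, on $\mathcal E$,
$$\sigma\ell=\sum_l2|c_l|\,[\sigma\,\mathrm{sgn}(c_l)X_l]-\Big(\sum_l|c_l|+\sigma c_0\Big).$$
The right side is a positive multiple of the polynomial of a star. Add this star for both signs.

For each equation $XY=Z$ and both signs, add the path with
$$G_\sigma=[\Omega_\sigma]-(1-[-X])(1-[-\sigma Y]).$$
If $\ell_\sigma$ denotes the left side of (4.4) minus its right side, then on $\mathcal E$
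$$4G_\sigma=\ell_\sigma+\sigma(Z-XY).\tag{4.6}$$

*Correctness.* A balanced vector makes every $G$ vanish. By (4.6), it yields a solution of the system.

Conversely, a solution in the open cube gives masses in $(0,1)$ at which every $G$ vanishes. It remains to choose the parameters $t$ so as to balance part 3. On $\mathcal E$ we have $4(G_++G_-)=\ell_++\ell_-$, and every linear equation has stars of both signs. Hence there are positive numbers $t_G$, one for each gadget other than the pair stars, such that $\sum t_GG$ vanishes identically on $\mathcal E$.

The partial derivatives of this sum with respect to $[X]$ and $[-X]$ are therefore equal on $\mathcal E$. Let $g_X$ be their common value at our point. Scale the $t_G$ down so that all $g_X<1$, and give the pair star of $X$ the parameter $1-g_X$. By (4.5), $S_v=m_v$ throughout part 3.

The coefficients $r_l$ lie in a fixed finite set of rationals, and each can be attached to the vertex $j_l$. Lemma 4.2, with $\varepsilon=0$, gives an equivalent unweighted tensor of order $d$. ∎

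## 5 Conclusions

The existence of MD-HITS on all networks is decided by the essential modes. Beyond the contractive range, it holds exactly when those modes alone have spectral radius above one. For fixed rational exponents with $\rho(M_\alpha)>1$ and unweighted networks, the same condition separates polynomial-time approximation from NP-hardness.

Our positive results do not assert uniqueness or maximality, and Theorem 3.1 bounds the residual rather than the distance to an exact centrality. We leave open whether its running time can be made polynomial in $\log(1/\varepsilon)$, and whether $\exists\mathbb R$-completeness extends to nonresonant rational exponents.
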